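# Error Determining Sets for Chebyshev Approximation with a Nonmonotone Transformation

Claude

*Autonomous unpublished manuscript*

For an order function $\phi$, the error of a best Chebyshev approximation by $w(x)\phi(L(A,x))$, with $n$ linear parameters, is determined by $n+1$ points. We find what replaces $n+1$ on finite sets, for fixed $n$ and in the worst case over bases and data. The transformations treated are $|y|^p$, $p\ge1$, and nonmonotone polynomials whose turning points have least order $p$, with one proviso about a turning point at zero. If the data keep a relative margin $\gamma$ from the turning values, the number of points has exact order $\gamma^{-d/p}$, where $d$ is $n$ or $n-1$. With no margin, $O(\epsilon^{-d/p})$ points determine the error to relative accuracy $\epsilon$, and $\epsilon^{-(d-1)/(p+1)+o(1)}$ may be needed. The examples have $w=1$ and satisfy the Chebyshev set condition.

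---

Let $W$ be a finite set. Let $f,w,\psi_1,\dots,\psi_n$ be real functions on $W$, with $w$ nowhere zero and the $\psi_k$ linearly independent. For $A=(a_1,\dots,a_n)$ and nonempty $T\subset W$ put

$$L(A,x)=\sum_{k=1}^n a_k\psi_k(x),\qquad E(A,x)=f(x)-w(x)\phi(L(A,x)),$$

$$\rho(T)=\inf_A\max_{x\in T}|E(A,x)|.$$

Dunham [5, Theorem 4] proved that $\rho(T)=\rho(W)$ for some $n+1$ point set $T$, provided that a best approximation exists and $\phi$ is an order function (for finite $\phi$, a continuous strictly monotone function). His ascent method is a search for this set. His discretization theorem [5, Theorem 7] asks instead that $|\phi(y)|\to\infty$ as $|y|\to\infty$, and gives no estimate of the number of points. We ask how many points are needed for transformations such as $y^2$, which satisfy the second hypothesis and not the first.

Helly theorems for unions of convex sets [2] require a bound on the number of components of all intersections, and there is none here in terms of $n$ and $\phi$. The linearization method of Agarwal, Har-Peled, and Varadarajan [1] gives, for polynomial families, subsets of size polynomial in $1/\epsilon$ that nearly preserve the error of *every* approximant. Such subsets can be forced to be large even when $\phi(y)=y$, so lower bounds for them do not carry over to $\rho$.

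Our upper bound uses standard tools. The main results are the two lower bounds, Theorems 2 and 3. The second adapts the Venetian blind construction of Davies [4] and Falconer [6].

## PRELIMINARIES

A *turning point* of $\phi$ is a point $y_0$ of local extremum. It has *order* $p$ if $|\phi(y)-\phi(y_0)|$ is comparable to $|y-y_0|^p$ near $y_0$. We call $\phi(y_0)$ a *turning value*.

Throughout, $\phi$ is a nonmonotone polynomial or one of the functions $|y|^p$, $p\ge1$, and $p$ is the least order of a turning point. We assume that one of the following holds.

(A) Some turning point of order $p$ is nonzero. Then put $d=n$.

(B) Zero is the only turning point, and $n\ge2$. Then put $d=n-1$.

For example, $y^3-y$ falls under (A), while $y^2$ and $|y|$ fall under (B). For the remaining nonmonotone polynomials, the proofs give the upper bound with $d=n$ and the lower bounds with $d=n-1$.

DEFINITION. A problem has *margin* $\gamma\ge0$ if, for all $x\in W$ and all turning points $y_0$,

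$$|f(x)-w(x)\phi(y_0)|\notin[\rho(W),(1+\gamma)\rho(W)).$$

Every problem has margin $0$. If $\phi(y)=|y|^p$ and $w=1$, the condition holds whenever $\min f\ge(1+\gamma)\rho(W)$.

DEFINITION. $N(\gamma,\epsilon)$ is the least $N$ such that every problem with $n$ parameters and margin $\gamma$ has a subset $T$ of at most $N$ points with $\rho(T)\ge(1-\epsilon)\rho(W)$.

We take $\gamma,\epsilon\in[0,\frac12]$, not both zero, and write

$$M_k=\min\{\gamma^{-1/p},\ \epsilon^{-1/(p+k)}\},\qquad k=0,1,2,$$

a negative power of zero being infinite. Positive constants $c,C$ depend only on $n$ and $\phi$ unless otherwise stated. The basis is a *Chebyshev set* if any $n$ of the vectors $(\psi_1(x),\dots,\psi_n(x))$ are independent.

## ERROR DETERMINING SETS

THEOREM 1. *Under* (A) *or* (B), $N(\gamma,\epsilon)\le CM_0^d$.

*Proof.* We may assume $\rho(W)=1$. First let $\phi$ be a polynomial. The functions $E(A,\cdot)$ span a space of dimension $q\le C$. Choose a $q$ point set $T_0$ maximizing the absolute determinant of a basis of this space. By Cramer's rule,

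$$\max_W|E(A,\cdot)|\le q\max_{T_0}|E(A,\cdot)|.$$

Put $T_0$ into $T$. It remains to deal with parameters whose error on $T_0$ is at most $1$. Each $x\in T_0$ confines $L(A,x)$ to at most $\deg\phi$ intervals, so these parameters form a union of at most $C$ convex sets $Q$. On each of them $|E|\le q$ throughout $W$, and hence $Q$ is compact.

Fix $Q$, and let $J_x$ be the interval $L(Q,x)$. If a turning point $y_0$ is interior to $J_x$, Markov's inequality and Taylor's formula give

$$|w(x)|\,|\phi(y)-\phi(y_0)|\le C\left(\frac{|y-y_0|}{|J_x|}\right)^p,\qquad y\in J_x.\tag{1}$$

For $\phi(y)=|y|^p$ we obtain (1) as follows. The condition $|E(A,x)|\le2$ says that $|L(A,x)|$ lies in an interval $[a,b]$ depending on $x$, with $0\le a<b$. Construct $T_0$ and $Q$ using $(2L^2-a^2-b^2)/(b^2-a^2)$ in place of $E$. Then $|L|\le Cb$ on $Q$. If $0\in J_x$, then $a^2+b^2\le q(b^2-a^2)$. Hence $|w|\,|J_x|^p\le C|w|(b^p-a^p)\le C$, which is (1).

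Given $0<\delta\le1$, we next cover $Q$ by at most $C\delta^{-d}$ convex cells $\Omega\subset Q$ such that, whenever a turning point $y_0$ is interior to $L(\Omega,x)$,

$$|L(A,x)-y_0|\le C\delta|J_x|,\qquad A\in\Omega.\tag{2}$$

In case (A), John's ellipsoid theorem gives coordinates on the affine hull of $Q$ in which $Q$ lies between concentric balls of radii $1$ and $n$. The gradient of $L(\cdot,x)$ then has length at most $|J_x|$. Intersect $Q$ with a grid of cubes of side $\delta$.

In case (B), put the convex hull of $Q\cup(-Q)$ in the same position by a linear change of coordinates on its span. If $0\in J_x$, the form $L(\cdot,x)$ has norm at most $|J_x|$. Intersect $Q$ with $C\delta^{-(n-1)}$ convex cones, each meeting the unit sphere in a set of diameter at most $\delta$. A form that changes sign on a cell satisfies (2).

Take $\delta=c/M_0$, so that (1) and (2) bound $|w|\,|\phi(L)-\phi(y_0)|$ on the cell by $\max(\gamma,\epsilon)$. For each cell there are two possibilities.

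(i) For some $x$, a turning point $y_0$ interior to $L(\Omega,x)$ has $|f(x)-w(x)\phi(y_0)|\ge1$. By the margin condition this number is at least $1+\gamma$. Thus $|E(A,x)|\ge1-\epsilon$ on all of $\Omega$. Put $x$ into $T$.

(ii) There is no such $x$. On any segment, $\phi$ takes its extreme values at end points or turning points. Each set $\{A\in\Omega:|E(A,x)|<1\}$ is therefore convex. These sets have no common point, since $\rho(W)=1$. By Helly's theorem, some $n+1$ or fewer have none. Put the corresponding points into $T$.

Now $|T|\le CM_0^d$, and every parameter has error at least $1-\epsilon$ on $T$. ∎

## COVERINGS BY SLABS

By a *slab* we mean a set $\{z\in\mathbb R^d:s\le\nu\cdot z\le s'\}$, where $\nu$ has nonnegative entries with sum $1$. Its *width* is $s'-s$. Half-spaces are allowed. Write $\mathbf 1=(1,\dots,1)$.

DEFINITION. Let $0<\tau\le\delta\le1$. A $(\delta,\tau)$ *pattern* consists of a nonempty finite set $P\subset[-2d,2d]^d$ and finitely many slabs of width at least $\delta$ such that

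(a) the slabs cover $\mathbb R^d$;

(b) no point of $P$ is interior to a slab;

(c) for each slab, at most one $z\in P$ has $s-\tau<\nu\cdot z\le s$.

LEMMA 1. *Given a $(\delta,\tau)$ pattern, there is a problem with $w=1$, a Chebyshev set, $\rho(W)>0$, and margin $c\delta^p$, such that*

$$\rho(T)\le(1-c\delta^{p-1}\tau)\rho(W)\qquad\text{whenever }|T|<|P|.$$

*Proof.* Let $y_0$ be a turning point of order $p$, nonzero in case (A). Replacing $\phi$ by $\pm(\phi-\phi(y_0))$, we assume that it is a local minimum with value $0$. On a fixed interval $U$ about $y_0$, $\phi(y)$ is comparable to $|y-y_0|^p$, and $\operatorname{sgn}(y-y_0)\phi'(y)$ is comparable to $|y-y_0|^{p-1}$ for $y\ne y_0$. We specify each point of $W$ by a linear form $L$ on $\mathbb R^n$ and a value $f$.

(1) *Confining the parameter.* Let $A^0=(1,\dots,1)$. Let $Z=\{A^0,-A^0\}$ if $\phi$ is even, and $Z=\{A^0\}$ otherwise. We claim that there are finitely many forms with

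$$\max_L|\phi(L(A))-\phi(L(A^0))|\ge c\min\{1,\operatorname{dist}(A,Z)\}.\tag{3}$$

Any $n$ independent forms for which $\phi'(L(A^0))$ exists and is nonzero give (3) near $Z$ and outside a large ball. For each $A\notin Z$, some form has $\phi(L(A))\ne\phi(L(A^0))$. This is clear if $A$ and $A^0$ are independent. If $A=tA^0$, failure would mean $\phi(ty)\equiv\phi(y)$, which forces $|t|=1$ and $A\in Z$. The claim follows by compactness. The conditions on the forms are open, so we may arrange that no $\phi(L(A^0))$ is a turning value.

Put these forms into $W$, with $f=\phi(L(A^0))$. Fix a small constant $b>0$, and then a constant $\beta>0$ small compared with $b$. Neither depends on the pattern. By (3), a parameter with error less than $b$ satisfies $|A-A^0|\le Cb$, after a change of sign if $\phi$ is even. Constants written $C$ in this proof do not depend on $b$ or $\beta$.

In case (B), add the form $L(A)=y_1a_n$ with $f=\phi(y_1)-b$. Here $y_1>0$ is fixed before $b$, with $\phi'(y_1)>0$ and $\phi(y_1)$ not a turning value. A parameter as above must then have $a_n<1$.

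(2) *Inserting the slabs.* Put $A(z)=A^0+\beta z$ in case (A), and $A(z)=A^0+\beta(z,0)$ in case (B). Subslabs inherit (b) and (c). For a large fixed $C$, we can thus cover the ball $|\beta z|\le Cb$ by finitely many slabs of width exactly $\delta$, each meeting the ball and satisfying (b) and (c). To each assign the form

$$L(A)=\lambda\,\nu\cdot A\quad\text{in case (A)},\qquad L(A)=\sum_{i<n}\nu_i(a_i-a_n)-\lambda a_n\quad\text{in case (B)}.$$

Then $L(A(z))$ equals $\lambda(1+\beta\nu\cdot z)$ or $\beta\nu\cdot z-\lambda$, and maps the slab onto an interval $I$. As $\lambda$ varies, $y_0$ passes from one end of $I$ to the other. By the intermediate value theorem, we can choose $\lambda$ so that $y_0\in I$ and $\phi$ has the same value $g$ at both ends.

Both ends are then at distance comparable to $\beta\delta$ from $y_0$, and $g$ is comparable to $(\beta\delta)^p$. Also $\|L\|\le C$ and $|L(A^0)-y_0|\le Cb$. Put this form into $W$ with

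$$f=\max\{b+g,\ \phi(L(A^0))\}.$$

The error at this point is at least $b$ when $L(A)\in I$. When $|A-A^0|\le C\beta$, we have $L(A)\in U$ and $|\phi(L(A))-\phi(L(A^0))|\le b/2$, whence

$$|f-\phi(L(A))|\le\max\{b/2,\ b+g-\phi(L(A))\}.\tag{4}$$

For these $A$, the errors at the forms in (3) are at most $b/2$.

(3) *The error on $W$.* Suppose that $A$ has error less than $b$. In case (A) we may write $A=A(z)$ with $z$ in one of the slabs. Then $L(A)\in I$, a contradiction. In case (B) the same reasoning gives $L(A/a_n)\in I$ for some slab. Since $0<a_n<1$ and $0\in I$, again $L(A)\in I$. Hence $\rho(W)\ge b$.

By (b) and (4), $A(z)$ has error at most $b$ for $z\in P$. So $\rho(W)=b$. As $b$ is small, each value of $f$ differs from each turning value by at least $b+c\delta^p$. This gives the margin.

(4) *The error on $T$.* Let $|T|<|P|$. By (b) and (c), some $z\in P$ has $\nu\cdot z\notin(s-\tau,s+\delta)$ for every slab represented in $T$. Thus $\nu\cdot(z+\frac\tau2\mathbf 1)$ is at distance at least $\tau/2$ from $[s,s+\delta]$. Let

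$$B=(1-\mu\tau)\,A\!\left(z+\tfrac\tau2\mathbf 1\right),$$

where the constant $\mu>0$ is small compared with $\beta$. For each of these slabs, $L(B)$ is at distance at least $c\tau$ from $I$. Therefore $\phi(L(B))\ge g+c\delta^{p-1}\tau$, and by (4) the error is at most $b-c\delta^{p-1}\tau$. At the additional point of case (B), the error is at most $b-c\tau$. This proves the estimate for $\rho(T)$.

Finally, perturb the forms so that any $n$ are independent. The errors of the finitely many parameters $B$ vary continuously. So does $\rho(W)$, because the $n$ independent forms of step (1) keep parameters of bounded error in a fixed bounded set. After a small enough perturbation, the conclusions hold with smaller constants. ∎

## EXACT DETERMINATION

THEOREM 2. *Under* (A) *or* (B), $N(\gamma,\epsilon)\ge cM_2^d$. *The bound is realized by problems with $w=1$ and a Chebyshev set.*

*Proof.* Let $m$ be a positive integer, and put

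$$\sigma=\frac1m,\qquad\kappa=\frac{\sigma}{2d},\qquad\delta=\frac{\sigma}{4d},\qquad\tau=\frac{\sigma^3}{16d^2}.$$

Define $\xi_j\in[0,1]$ by $\xi_j+\kappa\xi_j^2=j\sigma$ for $j=0,\dots,m$. Consecutive $\xi_j$ differ by at least $\sigma/2$. Let $P=\{\xi_0,\dots,\xi_m\}^d$. The function

$$h(z)=z_1+\dots+z_d+\kappa|z|^2$$

takes values in $\sigma\mathbb Z$ on $P$, and its partial derivatives there lie in $[1,2]$.

Call the open cubes $z+(0,\delta)^d$, $z\in P$, *holes*. Their union is a Cartesian product. Its complement is a finite union of coordinate slabs of width at least $\delta$, and these satisfy (b) and (c).

For $z\in P$, let $\nu_z$ be $\nabla h(z)$ divided by the sum of its entries. This sum is at most $2d$. The slab

$$\{\zeta:0\le\nu_z\cdot(\zeta-z)\le\delta\}$$

covers the hole at $z$. For any other $z'\in P$,

$$\nabla h(z)\cdot(z'-z)=h(z')-h(z)-\kappa|z'-z|^2.$$

If $h(z')>h(z)$, this is at least $\sigma-\kappa d=\sigma/2$. Otherwise it is at most $-\kappa\sigma^2/4$. Hence $\nu_z\cdot(z'-z)\notin(-\tau,\delta)$, and we have a $(\delta,\tau)$ pattern with $(m+1)^d$ points.

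Lemma 1 gives a problem of margin $cm^{-p}$ in which every subset of fewer than $(m+1)^d$ points has $\rho(T)\le(1-cm^{-p-2})\rho(W)$. Take $m$ to be the integer part of a small constant multiple of $M_2$. For bounded $M_2$ the assertion is trivial. ∎

COROLLARY. *Under* (A) *or* (B), *if $0\le\epsilon\le\gamma^{1+2/p}$, and in particular if $\epsilon=0$, then*

$$c\gamma^{-d/p}\le N(\gamma,\epsilon)\le C\gamma^{-d/p}.$$

Thus $n+1$ is replaced by a number of order $\gamma^{-(n-1)}$ for $|y|$, of order $\gamma^{-(n-1)/2}$ for $y^2$, and of order $\gamma^{-n/2}$ for $y^3-y$. The stopping test of the ascent method in [5] succeeds only on a set $T$ with $\rho(T)=\rho(W)$. Any extension that keeps this test must be prepared to hold sets of this size, whatever its exchange rule.

*Remark.* The pattern also shows that a finite covering of a ball by slabs of width at least $\delta$ may have no subcovering with fewer than $c\delta^{-d}$ members. Helly's theorem, applied to small cubes, shows that $C\delta^{-d}$ always suffice. It matters that the points covered only once lie near the faces of their slabs. In the unit square, if each strip of width $\delta$ has a point on its *central* line belonging to no other strip, there are at most $\delta^{-3/2-o(1)}$ strips. This is due to Cohen, Pohoata, and Zakharov [3], and Pohoata [7] showed that the exponent is sharp.

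## VENETIAN BLINDS

The points above lie on nearly flat convex surfaces, which is why $\tau$ has order $\delta^3$. A single paraboloid would give order $\delta^2$. We must then cover the region inside the paraboloid by slabs, all of which cut through its surface, while sparing many points of the surface.

Let $d\ge2$, and write $z=(u,v)\in\mathbb R^{d-1}\times\mathbb R$. From now on,

$$h(z)=v+|u|^2,\qquad R=\{z:|u|\le1,\ -2\le h(z)\le-1\}.$$

LEMMA 2. *For each $\theta>0$ there are $\omega\in(0,1]$ and a finite family $G$ of affine functions, with gradients within $\theta$ of $(0,\dots,0,1)$, having the following properties.*

(i) *For every $t\in[0,1]$, the sets $\{|\chi+t|\le\omega\}$, $\chi\in G$, cover $R$.*

(ii) *If $h(z)=0$, the set of $t\in[0,1]$ such that $|\chi(z)+t|\le2\omega$ for some $\chi\in G$ has measure at most $\theta$. It is empty if $|u|>3$.*

*Proof.* Let $S=\{z:h(z)=0,\ |u|\le3\}$. For $q\in S$, the affine function $-\frac12-\nabla h(q)\cdot(z-q)$ is negative near $q$. By convexity of $h$, it is at least $\frac12$ on $R$. Choose finitely many such functions so that at each point of $S$ one of them is negative. Join them by a polygonal path of affine functions, starting at the constant $1$. All functions on the path are at least $\frac12$ on $R$, and each point of $S$ is a zero of one of them.

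Let $\ell_0=1,\ell_1,\dots,\ell_J$ be equally spaced along the path, with $J$ large. Constants below do not depend on $J$. With $\kappa=1+C/J$, we have $\ell_j\le\kappa\ell_{j+1}$ on $R$. Moreover,

$$\text{each }z\in S\text{ has }|\ell_j(z)|\le C/J\text{ for some }j<J.\tag{5}$$

Put $\lambda_j=3(\kappa/J)^j$ and $\omega=\lambda_J\max_R\ell_J$. Let $G$ consist of the functions

$$\chi(z)=v+3-\sum_{j=0}^{J-1}\frac{i_j\lambda_j}{J}\,\ell_j(z),\qquad i_j\in\{0,\dots,J-1\}.\tag{6}$$

The terms with $j\ge1$ sum to an affine function with coefficients $O(1/J)$. This gives the assertion about gradients.

Let $z\in R$ and $t\in[0,1]$. Then $r_0=v+3+t$ lies in $[0,3]=[0,\lambda_0\ell_0(z)]$. Given $r_j\in[0,\lambda_j\ell_j(z)]$, choose $i_j$ so that

$$r_{j+1}=r_j-i_j\lambda_j\ell_j(z)/J\in[0,\lambda_j\ell_j(z)/J]\subset[0,\lambda_{j+1}\ell_{j+1}(z)].$$

At the end, $\chi(z)+t=r_J\in[0,\omega]$. This proves (i).

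If $h(z)=0$ and $|u|>3$, then for large $J$,

$$\chi(z)+t\le4-|u|^2+C|u|^2/J<-2\omega.$$

If $z\in S$, take $j$ from (5). At $z$, the terms of (6) with index at least $j$ have total size at most $C\lambda_j/J$. Also $\omega\le C\lambda_j/J$. The sum of the earlier terms takes at most $J^j$ values. The set in (ii) therefore has measure at most

$$CJ^j\lambda_j/J\le C\kappa^J/J\le C/J,$$

which is less than $\theta$ for large $J$. ∎

## DISCRETIZATION

THEOREM 3. *Assume* (A) *or* (B), *with $d\ge2$, and let $0<\eta<1$. Then $N(\gamma,\epsilon)\ge c_\eta M_1^{d-1-\eta}$, where $c_\eta>0$ depends on $n,\phi,\eta$. The bound is realized by problems with $w=1$ and a Chebyshev set.*

*Proof.* Fix a small $\theta$, depending on $d$ and $\eta$, and take $\omega,G$ from Lemma 2. For an integer $m\ge2$ put

$$\sigma=\frac1m,\qquad\delta=\frac{\omega\sigma}{20d},\qquad\tau=\frac{\omega\sigma^2}{36d}.$$

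Let $\Gamma$ be the product grid given by

$$u_i\in\{\sqrt{j\sigma}:m\le j\le2m\},\qquad v\in\{-j\sigma:0\le j\le2dm\}.$$

Its spacings are at least $\sigma/3$, and $h(\Gamma)\subset\sigma\mathbb Z$. The set $P_0=\{z\in\Gamma:h(z)=0\}$ has $(m+1)^{d-1}$ points. We construct a pattern on a subset of $P_0$, using three kinds of slabs.

First, cover the complement of the holes $z+(0,\delta)^d$, $z\in\Gamma$, by coordinate slabs as in Theorem 2.

Second, for each $z\in P_0$ take the half-space $\{\zeta:\nabla h(z)\cdot(\zeta-z)\ge0\}$. The gradient has positive entries with sum at most $4d$. These half-spaces cover all holes whose corners in $\Gamma$ have $h\ge0$. For any other $z'\in P_0$,

$$\nabla h(z)\cdot(z'-z)=-|u'-u|^2\le-\sigma^2/9,$$

so (b) and (c) hold.

On a hole, $h$ exceeds its value at the corner by at most $4d\delta\le\sigma/2$. The remaining holes thus lie in

$$D=\{z:u\in[1,2]^{d-1},\ -2d\le h(z)\le-\sigma/2\}.$$

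Let $r^2$ run through the integral powers of $2$ in $[\sigma/4,2d]$. For each $r>0$ so obtained, let $u_0$ run through a maximal $r$-separated subset of $[1,2]^{d-1}$. Each pair $(r,u_0)$ gives an affine map

$$\Lambda(u,v)=\left(\frac{u-u_0}{r},\ \frac{v+2u_0\cdot u-|u_0|^2}{r^2}\right).$$

Since $h\circ\Lambda=h/r^2$, the sets $\Lambda^{-1}R$ cover $D$. Choose numbers $t_\Lambda$ independently and uniformly in $[0,1]$. The third kind of slab is

$$\{|\chi\circ\Lambda+t_\Lambda|\le\omega\},\qquad\chi\in G.\tag{7}$$

By Lemma 2(i), these cover $D$. The gradient of $r^2\chi\circ\Lambda$ is $(2u_0,1)+O(\theta)$, so for small $\theta$ its entries lie in $[\frac12,5]$. The sets (7) are therefore slabs in our sense, of width at least $2\omega r^2/(5d)\ge\delta$.

Let $P$ consist of those $z\in P_0$ with $|\chi(\Lambda z)+t_\Lambda|>2\omega$ for all $\chi$ and $\Lambda$. For such a point and any slab (7), the distance from $\nu\cdot z$ to $[s,s']$ is at least $\omega r^2/(5d)\ge\tau$. So we have a $(\delta,\tau)$ pattern whenever $P$ is nonempty.

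Fix $z\in P_0$. For each $r$, at most $C$ centers have $|u-u_0|\le3r$. By Lemma 2(ii), at most $C\log m$ of the maps can exclude $z$ from $P$. They do so independently, each with probability at most $\theta$. Hence $z\in P$ with probability at least

$$(1-\theta)^{C\log m}\ge m^{-\eta},$$

provided $\theta$ is small enough. Here $C$ does not depend on $\theta$. Some choice of the $t_\Lambda$ gives $|P|\ge m^{d-1-\eta}$.

Lemma 1 now gives a problem of margin $c_\eta m^{-p}$ in which $\rho(T)\le(1-c_\eta m^{-p-1})\rho(W)$ whenever $|T|<m^{d-1-\eta}$. Take $m$ to be the integer part of a small constant multiple of $M_1$. For bounded $M_1$ the assertion is again trivial. ∎

COROLLARY. *Under the hypotheses of Theorem* 3,

$$\max\left\{c\,\epsilon^{-d/(p+2)},\ c_\eta\,\epsilon^{-(d-1-\eta)/(p+1)}\right\}\le N(0,\epsilon)\le C\epsilon^{-d/p}.$$

For $\phi(y)=y^2$ and $n\ge3$, a discretization may thus need $\epsilon^{-(n-2)/3+o(1)}$ points, even if they are chosen with full knowledge of the problem, while $O(\epsilon^{-(n-1)/2})$ points always suffice. For the order function $y^3$, $n+1$ points give the error exactly. We have not determined the exact exponent of $N(0,\epsilon)$.
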